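\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\osc}{\operatorname{osc}}

\title{Mixing Policies Can Restore the Curse of Horizon:\\ Sharp Limits for Stationary Density Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stationary density ratios remove the curse of horizon from off-policy estimation when the target and behavior policies visit states with similar frequencies. We show that this property can be destroyed by moving the behavior policy \emph{toward} the target. Suppose the log-ratio of the visitation distributions of $\pi$ and $\pi_+$ has range at most $\Delta$, and data come from the per-step mixture $(1-\alpha)\pi+\alpha\pi_+$. With $S$ states, the log-ratio of the target to the mixture has range at most $\lfloor S/2\rfloor\Delta$, and this is sharp for average reward. For discount factors $\gamma\in[1/2,1)$, the worst-case asymptotic variance of the estimator of Liu, Li, Tang and Zhou, given the exact ratio, passes from finite to infinite at
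\[
\alpha(1-\alpha)\tanh^2(\Delta/2)=\gamma(1-\gamma).
\]
For discounted problems with any number of mixed policies whose ratios are bounded above and below, we find the exact exponent of the minimax error. The lower bound holds with known dynamics. It is matched when the ratios between the mixed policies are known, or when the numbers of states and actions are polylogarithmic in the sample size. For fixed mixing weights and ratio bounds, the exponent is of order $1-\gamma$.
\end{abstract}

\section{Introduction}

Off-policy estimation asks for the expected reward of a target policy when the data were gathered by another policy. Importance sampling (IS) solves it by multiplying action ratios along a trajectory, at a variance that may be exponential in the horizon. Liu, Li, Tang and Zhou \cite{liu18} named this the curse of horizon, and replaced the product by one ratio of state visitation distributions. Their motivating example is a circle on which two policies drift in opposite directions and yet have the same stationary distribution.

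The benefit of this method depends on the ratio being moderate, so it matters which operations keep it moderate. Perhaps the most basic one is mixing. The Taxi and Pendulum experiments of \cite{liu18} use behavior policies $(1-\alpha)\pi+\alpha\pi_+$, with $\alpha$ controlling the distance from the target $\pi$. The same policies arise when a new policy is given a fraction of the decisions, or when two policies are compared by randomizing at every step. If the ratio is close to one at $\alpha=1$, one would expect the whole segment to be easy.

In this work, we show that the interior of the segment can be exponentially hard for every estimator, and we determine how hard. A small perturbation of the circle already exhibits the effect (Proposition~\ref{pro:circle}). For average reward, we find the exact factor by which mixing can amplify the log-ratio (Theorem~\ref{thm:avg}). For discounted reward with two-sided ratio bounds, we find the critical moment of the stationary weight (Theorem~\ref{thm:mom}) and the minimax exponent (Theorem~\ref{thm:minimax}). These results also show how far the estimator of \cite{liu18} can be improved on untruncated trajectories. There is an explicit range of $\Delta$ in which its worst-case asymptotic variance is infinite while another estimator based on exact ratios has bounded variance. Beyond that range, no estimator attains the $n^{-1/2}$ rate uniformly (Corollary~\ref{cor:two}).

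The difficulty is that the assumption concerns visitation distributions only, while the mixed policies may have unrelated transition kernels. For the upper bounds, we compare the behavior policy with a family of state-dependent mixtures whose visitation distributions are explicit. Our main technical step is to show that the best such comparison cannot be improved: its first-order optimality conditions are the flow equations of a hard instance.

\section{Background}\label{sec:bg}

\paragraph{Problem Definition}
We consider a finite Markov decision process (MDP) with $S$ states, $A$ actions, initial distribution $d_0$, and possibly random rewards in $[0,1]$. Write $T_\pi$ for the state transition matrix of a policy $\pi$. For $\gamma\in(0,1]$, the visitation distribution $d_\pi$ is the unique probability vector with
\begin{equation}\label{eq:flow}
d_\pi=(1-\gamma)d_0+\gamma\,d_\pi T_\pi .
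\end{equation}
In the average reward case $\gamma=1$ we assume that $T_\pi$ is irreducible. In the discounted case we write $H=1/(1-\gamma)$. Let $d_\pi(s,a)=d_\pi(s)\pi(a|s)$. The goal is to estimate $R_\pi=\sum_{s,a}d_\pi(s,a)r(s,a)$ from data generated by a behavior policy $\pi_0$. All policies are known. The \emph{error} of an estimator is $\E|\hat R-R_\pi|$.

\paragraph{Stationary Importance Sampling}
Let $w_{\pi/\pi_0}=d_\pi/d_{\pi_0}$, $\beta(a|s)=\pi(a|s)/\pi_0(a|s)$ and $W(s,a)=w_{\pi/\pi_0}(s)\beta(a|s)$. Write $W_t=W(s_t,a_t)$. The estimator of \cite{liu18} averages the observed rewards with self-normalized weights $\gamma^tW_t$. We grant it the exact ratio. For $\gamma<1$ and $n$ untruncated trajectories, the delta method gives it the asymptotic variance $\sigma^2/n$, where
\begin{equation}\label{eq:sigma}
\sigma^2=\E\Big[\Big((1-\gamma)\sum_{t\ge0}\gamma^tW_t\,(r_t-R_\pi)\Big)^2\Big]\le \E_{d_{\pi_0}}[W^2].
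\end{equation}

\paragraph{Mixed Behavior Policies}
Take $\pi_0=(1-\alpha)\pi+\alpha\pi_+$ with $0<\alpha<1$, and write $\osc f=\max f-\min f$. We call $\pi$ and $\pi_+$ \emph{$\Delta$-close} if $d_\pi$ and $d_{\pi_+}$ are positive and
\[
\osc\,\log w_{\pi/\pi_+}\le\Delta .
\]
This implies $e^{-\Delta}\le w_{\pi/\pi_+}\le e^{\Delta}$. It places no restriction on how the actions of the two policies differ. If $\Delta=0$, then \eqref{eq:flow} gives $d_{\pi_0}=d_\pi$ for every $\alpha$. This is the situation on the circle of \cite{liu18}.

\paragraph{The Return of the Curse}
Place $2m$ states on a circle, $m\ge2$, and start at state $0$. The two actions attempt a clockwise or a counterclockwise step. A step toward $0$ always succeeds. A step away from $0$ fails with probability $\eta$, in which case the agent stays put. The target $\pi$ chooses clockwise with probability $3/4$, and $\pi_+$ does so with probability $1/4$. Each policy keeps circulating and hardly notices the perturbation. Their equal mixture has no drift of its own, so the perturbation confines it near $0$.

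\begin{pro}\label{pro:circle}
Let $0<\eta\le1/10$, $\gamma\in(0,1]$ and $8m(1-\gamma)\le\gamma\eta$. Then $e^{-3\eta}\le w_{\pi/\pi_+}\le e^{3\eta}$, and $W\le5$ when the behavior policy is $\pi_+$. When the behavior policy is $(\pi+\pi_+)/2$, every estimator that observes at most $\frac14e^{\eta m/2}$ steps in total has error at least $1/10$ for some reward function. This holds even if the transition probabilities are known.
\end{pro}

The required number of steps is thus $e^{\Omega(\eta S)}$ for average reward. It is $e^{\Omega(\eta^2H)}$ for discounted reward, on taking the largest admissible $m$. Both exponents turn out to have the right order.

\section{Stationary Density Ratios of Mixed Policies}

\subsection{Average Reward Case}

Without discounting, the relevant parameter is the number of states.

\begin{thm}\label{thm:avg}
Let $0<\alpha<1$, $\Delta>0$, $S\ge2$ and $k=\lfloor S/2\rfloor$.
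\begin{enumerate}
\item[(i)] For every $\gamma\in(0,1]$, if $\pi$ and $\pi_+$ are $\Delta$-close, then $\osc\,\log w_{\pi/\pi_0}\le k\Delta$.
\item[(ii)] For $\gamma=1$, the supremum of $\osc\,\log w_{\pi/\pi_0}$ over $\Delta$-close instances with $S$ states equals $k\Delta$. On one such instance, every estimator that uses at most $e^{k\Delta}/4$ transitions has error at least $1/12$ for some reward function. The transitions may be independent draws from $d_{\pi_0}$ or form a stationary trajectory, and the transition probabilities may be known.
\end{enumerate}
\end{thm}

By (i), the average of $Wr$ over $n$ independent draws has variance at most $e^{k\Delta}/((1-\alpha)n)$. So with independent draws and the exact ratio, the worst-case sample size for a small constant error is $e^{\lfloor S/2\rfloor\Delta}$, up to a factor depending on $\alpha$.

\subsection{Discounted Reward Case}

Now fix $\gamma<1$ and allow any number of states. We also allow $K\ge2$ component policies $\pi_1=\pi,\pi_2,\dots,\pi_K$, mixed with fixed positive weights: $\pi_0=\sum_i\alpha_i\pi_i$. The \emph{profile} of a state is
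\[
x(s)=\big(d_{\pi_i}(s)/d_\pi(s)\big)_{i=1}^K .
\]
Fix a compact set $\X\subset\{1\}\times(0,\infty)^{K-1}$ that contains a relative neighborhood of $(1,\dots,1)$. Let $\mathcal M(\X)$ be the class of finite MDPs and component policies for which $d_\pi>0$ and $x(s)\in\X$ at every state. Put $B=\max_{x\in\X}\max_i1/x_i$.

Mixing policies does not mix their visitation distributions. It is classical that a suitable state-dependent mixture does \cite{derman66,puterman94}. For a probability vector $c$, define
\[
p_i(c,x)=\frac{c_ix_i}{\langle c,x\rangle},\qquad
\bar\pi_c(a|s)=\sum_ip_i(c,x(s))\,\pi_i(a|s).
\]

\begin{lem}\label{lem:bridge}
The visitation distribution of $\bar\pi_c$ is $\sum_ic_id_{\pi_i}$.
\end{lem}

Hence every $\bar\pi_c$ covers the target, and we may choose the one nearest to $\pi_0$. For $\kappa>0$ let
\begin{equation}\label{eq:M}
\Phi_\kappa(c,x)=\sum_i\frac{p_i(c,x)^{1+\kappa}}{\alpha_i^{\kappa}},\qquad
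M_\kappa=\min_c\max_{x\in\X}\Phi_\kappa(c,x).
\end{equation}

The data are $n$ independent trajectories $(s_t,a_t,r_t,s_{t+1})_{t=0}^{\tau}$ of $\pi_0$ started from $d_0$. The length is independent of the trajectory, with $\Prob(\tau\ge t)=\lambda^t$ for a known $\lambda\in[\gamma,1]$. When $\lambda=1$, trajectories are untruncated. When $\lambda=\gamma$, they are the cycles of the chain that restarts from $d_0$ with probability $1-\gamma$, whose stationary distribution is $d_{\pi_0}$. Define
\begin{equation}\label{eq:rho}
\varrho_\lambda(\kappa)=\gamma^{1+\kappa}\lambda^{-\kappa}M_\kappa,\qquad
\kappa^*(\lambda)=\sup\{\kappa>0:\varrho_\lambda(\kappa)<1\}\in(0,\infty].
\end{equation}
The quantity $\kappa^{-1}\log\Phi_\kappa$ is a R\'enyi divergence of order $1+\kappa$, so it is nondecreasing in $\kappa$. Therefore $\kappa^{-1}\log\varrho_\lambda(\kappa)$ is continuous and strictly increasing, and tends to $-\infty$ as $\kappa\to0$. In particular, $\varrho_\lambda<1$ below $\kappa^*(\lambda)$ and $\varrho_\lambda>1$ above it.

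\begin{thm}\label{thm:mom}
If $0<\kappa<\kappa^*(\gamma)$, every instance in $\mathcal M(\X)$ satisfies
\[
\E_{d_{\pi_0}}[W^{1+\kappa}]\le\Big(\frac B{\alpha_1}\Big)^{1+\kappa}\frac{1-\gamma}{1-\gamma M_\kappa}.
\]
If $\kappa>\kappa^*(\gamma)$, this moment is unbounded over $\mathcal M(\X)$. So is $\E[W_1^{1+\kappa}]$, the moment of the weight at time one.
\end{thm}

The policy $\bar\pi_c$ also suggests an estimator. We use per-step weights to pass from $\pi_0$ to $\bar\pi_c$, and then a stationary ratio to pass from $\bar\pi_c$ to $\pi$. Let $\hat R_c$ be the average over the $n$ trajectories of
\begin{equation}\label{eq:est}
Y=(1-\gamma)\sum_{t=0}^{\tau}\Big(\frac\gamma\lambda\Big)^t\Lambda_t\,
\frac{d_\pi(s_t)}{d_{\bar\pi_c}(s_t)}\,\beta(a_t|s_t)\,r_t,
\qquad
\Lambda_t=\prod_{u<t}\frac{\bar\pi_c(a_u|s_u)}{\pi_0(a_u|s_u)} .
\end{equation}
Since $d_\pi/d_{\bar\pi_c}=1/\langle c,x\rangle$, this uses only the bounded ratios $x(s)$ between the components. At $c=(1,0,\dots,0)$ it is step-wise IS.

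\begin{thm}\label{thm:minimax}
Let $\theta^*=\min\{1/2,\ \kappa^*(\lambda)/(1+\kappa^*(\lambda))\}$, read as $1/2$ if $\kappa^*(\lambda)=\infty$. The constants below depend only on $\gamma,\lambda,\X,(\alpha_i)$ and $\theta$.
\begin{enumerate}
\item[(i)] For every $\theta>\theta^*$, every estimator has error $\Omega(n^{-\theta})$ on some instance in $\mathcal M(\X)$ with $K$ actions and $O(\log n)$ states. This holds even if the transition probabilities are known.
\item[(ii)] Let $0<\theta<\theta^*$, or let $\theta=1/2$ and $\kappa^*(\lambda)>1$. If $c$ attains \eqref{eq:M} for $\kappa=\theta/(1-\theta)$, then $\hat R_c$ has error $O(n^{-\theta})$ uniformly over $\mathcal M(\X)$. A model-based estimator that is given no ratios has error $O(S^{3/2}A\,n^{-\theta})$.
\end{enumerate}
\end{thm}

Thus the minimax error is $n^{-\theta^*+o(1)}$ when the profiles are known. It is the same when they are unknown and, say, $S,A\le(\log n)^2$.

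\subsection{Further Theoretical Analysis}

For two $\Delta$-close policies, $M_\kappa$ depends only on $\alpha$ and $\Delta$, and the variance thresholds have a closed form.

\begin{cor}\label{cor:two}
Fix $\gamma<1$, $0<\alpha<1$ and $\Delta>0$. Consider all instances in which $\pi$ and $\pi_+$ are $\Delta$-close, with untruncated trajectories. Put $\psi=\alpha(1-\alpha)\tanh^2(\Delta/2)$.
\begin{enumerate}
\item[(i)] Let $\gamma\ge1/2$. The asymptotic variance $\sigma^2$ in \eqref{eq:sigma} is bounded over the class if $\psi<\gamma(1-\gamma)$, and unbounded if $\psi>\gamma(1-\gamma)$.
\item[(ii)] Let $\gamma^2\ge1/2$. If $\psi<\gamma^2(1-\gamma^2)$, the unbiased estimator $\hat R_c$, with $c$ chosen from $w_{\pi/\pi_+}$, has variance $O(1/n)$ uniformly over the class. If $\psi>\gamma^2(1-\gamma^2)$, no estimator has error $O(n^{-1/2})$ uniformly.
\item[(iii)] If $\alpha(1-\alpha)\Delta^2H\le1/2$, then $\sigma^2\le2e^{2\Delta}/(1-\alpha)^2$.
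\end{enumerate}
\end{cor}

For example, take $\gamma=0.99$, the default in \cite{liu18}, together with $\alpha=1/2$ and $w_{\pi/\pi_+}\in[0.8,1.25]$. Then $\psi\approx0.012$, which lies between $\gamma(1-\gamma)=0.0099$ and $\gamma^2(1-\gamma^2)\approx0.0195$. Stationary IS has no uniform variance bound here, while \eqref{eq:est} does. Part (iii) and Proposition~\ref{pro:circle} show that, for the equal mixture, $\Delta\asymp H^{-1/2}$ is also the critical scale at constant accuracy.

When the ratio bounds are fixed, the exponent decays with the horizon.

\begin{cor}\label{cor:long}
Fix $\X$ and $(\alpha_i)$, and let $I=\min_c\max_{x\in\X}\sum_ip_i(c,x)\log(p_i(c,x)/\alpha_i)$. Then $I>0$, and $\theta^*=(1+o(1))/(IH)$ as $H\to\infty$, uniformly in $\lambda\in[\gamma,1]$. For the equal mixture of two $\Delta$-close policies,
\[
I=\tfrac\Delta4\tanh\tfrac\Delta4-\log\cosh\tfrac\Delta4=\Delta^2/32+O(\Delta^4).
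\]
\end{cor}

The sample size for error $\varepsilon$ is therefore $(1/\varepsilon)^{(1+o(1))IH}$, where $\varepsilon\to0$ first and then $H\to\infty$.

Finally, much of the literature assumes only an upper bound on the state-action ratio. A mixture inherits very little from this assumption.

\begin{thm}\label{thm:one}
Fix $\gamma<1$, $\lambda\in[\gamma,1]$, $0<\alpha<1$ and $C>1$. Consider all instances with $d_\pi(s,a)\le C\,d_{\pi_+}(s,a)$ for every $(s,a)$. Put $\bar\alpha=\max\{\alpha,1-\alpha\}$ and
\[
\theta^\circ=\min\Big\{\frac12,\ \frac{\log\gamma}{\log(\lambda\bar\alpha)}\Big\}.
\]
If $w_{\pi/\pi_+}$ is known, the minimax error is $n^{-\theta^\circ+o(1)}$, whether or not the transition probabilities are known too. For $\alpha\le1/2$, step-wise IS attains this rate without any assumption on $\pi_+$.
\end{thm}

Even $C=1.01$ thus gives no gain in the exponent once at least half of the decisions are handed to the target.

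\section{Related Work}

The estimator of \cite{liu18} has been developed through marginalized IS \cite{xie19}, minimax weight learning \cite{uehara20} and efficient doubly robust estimation \cite{kallus22}. Recent work estimates or selects the ratio without a separate critic class \cite{fore26,pbv26}. These results assume that the behavior policy covers the target. Mehrabi and Wager \cite{mehrabi24} obtain slower polynomial rates under tail conditions on the ratio. Their tail exponent is an assumption, whereas ours is derived from the way the behavior policy is built. Exponents that decay with a mixing time also arise under partial observability \cite{hu23}. Our hard instances are fully observed and have known dynamics.

The closest negative result we know is due to Farias et al.\ \cite{farias22}. For experiments that randomize between two policies at every step, they show that unbiased estimators can have variance exponentially larger, in the number of states, than their biased estimator. They measure closeness through transition kernels, which does not keep visitation ratios bounded. Y.~Liu, Bacon and Brunskill \cite{liu20} show that stationary weights need not reduce variance. Kakade and Langford \cite{kakade02} control mixtures whose weight is small relative to $1/H$. We are not aware of earlier sharp bounds for a mixture in terms of the visitation ratios of its components.

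That a mixture of Markov chains can behave unlike either component is the content of Parrondo's paradox \cite{harmer99}, and our examples are ratchets in that tradition. The proof of Theorem~\ref{thm:avg} uses the Markov chain tree theorem \cite{anantharam89} and is related to entrywise perturbation bounds \cite{ocinneide93}. Those bounds assume close transition probabilities, which we do not have.

Several other ingredients are standard. R\'enyi divergences control the moments of importance weights \cite{cortes10}, our hitting estimate is the Cram\'er--Lundberg supermartingale argument, and Theorem~\ref{thm:one} uses a pair of combination locks. Yuan et al.\ \cite{yuan21} also combine stationary and per-step weights. They apply the stationary ratio first, while \eqref{eq:est} applies it last and passes through an intermediate policy.

\section{Conclusions}

A moderate stationary density ratio need not survive per-step mixing, even mixing with the target itself. We determined the worst-case loss in terms of the number of states and in terms of the discount factor. These are worst-case statements, and do not imply that the benchmarks of \cite{liu18} are hard. In discounted problems the loss can be avoided at collection time, by choosing one component for each trajectory or by running $\bar\pi_c$. Our sharp constants allow the components to take different actions deterministically. Proposition~\ref{pro:circle} shows that bounded action ratios do not remove the effect, but the exact constants in that case remain open, as do those for designs that switch policies in blocks.

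\appendix

\section{The Perturbed Circle}

Our lower bounds hide the reward in a set that the behavior policy rarely visits.

\begin{lem}\label{lem:hide}
Fix the transitions, the policies and a set $U$ of states. Suppose that with probability at least $1/2$ no observed reward is generated in $U$. Then every estimator has error at least $d_\pi(U)/4$ for one of the deterministic reward functions $0$ and $\one_U$.
\end{lem}

\begin{proof}
Use the same states, actions and internal randomness in both problems. On the stated event the two outputs agree, so the two absolute errors sum to at least $d_\pi(U)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:circle}]
Write $d=d_\pi$, $u_s=T_\pi(s+1|s)$ and $v_s=T_\pi(s|s+1)$. Exactly one direction of each edge points away from $0$, so
\[
u_s-v_s\in\{\tfrac12-\tfrac{3\eta}4,\ \tfrac12+\tfrac\eta4\}.
\]
Let $J_s=d(s)u_s-d(s+1)v_s$. Equation \eqref{eq:flow} reads $\gamma(J_s-J_{s-1})=(1-\gamma)(d_0(s)-d(s))$. Summing over an arc gives
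\[
\osc J\le\frac{1-\gamma}\gamma\le\frac\eta{8m}\le\frac\eta4\max d .
\]
At a maximizer of $d$ we have $J_s\ge(\frac12-\frac{3\eta}4)\max d$. At a minimizer we have $J_s\le(\frac12+\frac\eta4)\min d$. Hence
\[
\frac{\max d}{\min d}\le\frac{1+\eta/2}{1-2\eta}\le e^{3\eta}.
\]
By symmetry $d_{\pi_+}(s)=d(-s)$, which proves the bounds on $w_{\pi/\pi_+}$. Under $\pi_+$ we then have $W\le3e^{0.3}<5$.

Let $|s|$ be the distance from $s$ to $0$. The equal mixture satisfies detailed balance with respect to $\nu(s)=(1-\eta)^{|s|}$. Since $d_0\le\nu$, we get $\Prob(s_t=s)\le\nu(s)$ for every $t$. To reach $U=\{s:|s|\ge m/2\}$, a trajectory must visit one of at most two states at distance $\lceil m/2\rceil$. In $n\le\frac14e^{\eta m/2}$ steps this has probability at most $2ne^{-\eta m/2}\le1/2$. The set $U$ contains at least half of the states, so $d_\pi(U)\ge1/(1+e^{0.3})>2/5$. Apply Lemma~\ref{lem:hide}.
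\end{proof}

\section{Proofs}

\subsection{Average Reward}

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
(i) Let $P(s,s')=\gamma T_\pi(s'|s)+(1-\gamma)d_0(s')$, and define $P_+$ in the same way from $\pi_+$. These kernels are irreducible, with stationary distributions $d_\pi$ and $d_{\pi_+}$. The kernel $P_0=(1-\alpha)P+\alpha P_+$ has stationary distribution $d_{\pi_0}$. For $z\in(0,\infty)^S$, consider the continuous-time chain with rates
\[
Q_z(s,s')=d_\pi(s)P(s,s')+z_s\,d_{\pi_+}(s)P_+(s,s'),\qquad s\ne s',
\]
and let $u_z$ be its stationary distribution.

If $z$ is constant, the total rate into each state equals the total rate out of it, so $u_z$ is uniform. If $z=\frac\alpha{1-\alpha}w_{\pi/\pi_+}$, then $Q_z(s,s')=d_\pi(s)P_0(s,s')/(1-\alpha)$, so $u_z$ is proportional to $1/w_{\pi/\pi_0}$.

The tree theorem \cite{anantharam89} states that $u_z(s)$ is proportional to
\[
Z_s(z)=\sum_{\mathcal T}\ \prod_{(v,v')\in\mathcal T}Q_z(v,v'),
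\]
where $\mathcal T$ ranges over the spanning trees directed toward $s$. A vertex has at most one outgoing edge in such a tree. So $Z_s$ is affine in each $z_v$, with nonnegative coefficients. Multiplying one coordinate $z_v$ by $e^t$ therefore multiplies every $Z_s$ by a factor between $1$ and $e^t$, and changes $\osc\log u_z$ by at most $|t|$. Moving the coordinates one at a time from a constant vector gives
\[
\osc\,\log w_{\pi/\pi_0}\le\min_{t\in\mathbb R}\sum_s|\log w_{\pi/\pi_+}(s)-t| .
\]
When $t$ is a median, the sum equals the sum of the $k$ largest values minus the sum of the $k$ smallest. This is at most $k\Delta$.

(ii) Take states $1,\dots,S$ and a positive distribution $\mu$ with $\mu(1)=\mu(S)\ge1/3$. Let $\xi(s)=1$ for odd $s$ and $\xi(s)=e^{-\Delta}$ for even $s$. For small $\zeta>0$, give the edge $\{s,s+1\}$ the weights $(a_s,b_s)=(\zeta^2,\zeta)$ if $s$ is odd, and $(a_s,b_s)=(\zeta,\zeta^2)$ if $s$ is even. From an endpoint $v$, action $1$ crosses this edge with probability $a_s/\mu(v)$, and action $2$ crosses it with probability $b_s/(\mu(v)\xi(v))$. The agent stays put with the remaining probability. Let $\pi$ always play $1$ and $\pi_+$ always play $2$.

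Detailed balance gives $d_\pi=\mu$ and $d_{\pi_+}\propto\mu\xi$, so the policies are $\Delta$-close. For $u=d_{\pi_0}/\mu$, it gives
\[
\frac{u(s+1)}{u(s)}=\frac{(1-\alpha)a_s+\alpha b_s/\xi(s)}{(1-\alpha)a_s+\alpha b_s/\xi(s+1)} .
\]
As $\zeta\to0$, this tends to $e^{-\Delta}$ for odd $s$ and to $1$ for even $s$. There are $k$ odd values of $s$ in $\{1,\dots,S-1\}$, so $u(S)/u(1)\to e^{-k\Delta}$. This proves sharpness. For small $\zeta$ we also have $d_{\pi_0}(S)\le d_{\pi_0}(S)/d_{\pi_0}(1)\le2e^{-k\Delta}$. A union bound and Lemma~\ref{lem:hide} with $U=\{S\}$ finish the proof.
\end{proof}

\subsection{Discounted Reward: Upper Bounds}

\begin{proof}[Proof of Lemma~\ref{lem:bridge}]
Put $\bar d=\sum_ic_id_{\pi_i}$. Then $\bar d(s)\bar\pi_c(a|s)=\sum_ic_id_{\pi_i}(s,a)$. Averaging the equations \eqref{eq:flow} of the components with weights $c_i$ shows that $\bar d$ solves \eqref{eq:flow} for $\bar\pi_c$.
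\end{proof}

Let $c$ attain \eqref{eq:M}. The ratio $\bar\pi_c(a|s)/\pi_0(a|s)$ is the average of the numbers $p_i/\alpha_i$ with weights $\alpha_i\pi_i(a|s)/\pi_0(a|s)$. By Jensen's inequality, its $(1+\kappa)$-th moment under $a\sim\pi_0(\cdot|s)$ is at most $\Phi_\kappa(c,x(s))\le M_\kappa$. Conditioning step by step gives
\begin{equation}\label{eq:Lam}
\E[\Lambda_t^{1+\kappa}]\le M_\kappa^t .
\end{equation}
We also have $d_\pi/d_{\bar\pi_c}\le B$ and $\beta\le1/\alpha_1$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:mom}]
Draw an independent time $t$ with probabilities $(1-\gamma)\gamma^t$. Then $s_t\sim d_{\pi_0}$ and $d_{\bar\pi_c}(s)/d_{\pi_0}(s)=\E[\Lambda_t\mid s_t=s]$. By Jensen's inequality and \eqref{eq:Lam}, the $(1+\kappa)$-th moment of this ratio is at most $(1-\gamma)\sum_t(\gamma M_\kappa)^t$. Here $\gamma M_\kappa=\varrho_\gamma(\kappa)<1$. Finally, $W\le(B/\alpha_1)\,d_{\bar\pi_c}/d_{\pi_0}$.
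\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(ii)]
Here $\kappa=\theta/(1-\theta)\le1$ and $\varrho=\varrho_\lambda(\kappa)<1$. Weighting by $\Lambda_t$ changes the law of $s_t$ to its law under $\bar\pi_c$, so $\E Y=R_\pi$. Minkowski's inequality and \eqref{eq:Lam} give
\begin{equation}\label{eq:norm}
\|Y\|_{1+\kappa}\le\frac{(1-\gamma)B}{\alpha_1}\sum_{t\ge0}\Big(\frac\gamma\lambda\Big)^t(\lambda M_\kappa)^{t/(1+\kappa)}
=\frac{(1-\gamma)B}{\alpha_1(1-\varrho^{1/(1+\kappa)})}=:G .
\end{equation}
For independent centered variables and $1\le p\le2$, the inequality of \cite{vonbahr65} states that $\E|\sum_jX_j|^p\le2\sum_j\E|X_j|^p$. Taking $p=1+\kappa$ shows that $\hat R_c$ has error at most $4Gn^{-\theta}$.

For the model-based estimator, let $\varphi(s,a)$ be the probability that one trajectory contains $(s,a)$. Replace $r_t$ in \eqref{eq:est} by the indicator of $(s_t,a_t)=(s,a)$. The resulting variable has mean $d_\pi(s,a)$, satisfies \eqref{eq:norm}, and vanishes unless $(s,a)$ is visited. H\"older's inequality gives
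\begin{equation}\label{eq:hit}
d_\pi(s,a)\le G\,\varphi(s,a)^\theta .
\end{equation}

Estimate $r(s,a)$ and $T(\cdot|s,a)$ from the first visit to $(s,a)$ in each trajectory, using arbitrary valid values if there is no visit. The number $N$ of such visits is binomial with parameters $n$ and $\varphi(s,a)$. Given $N$, the observations are independent draws from the law at $(s,a)$. Let $\hat R$ be the expected reward of $\pi$ in the estimated model, with $d_0$ estimated by the empirical distribution $\hat d_0$. Let $\hat V\in[0,H]^S$ be the value function of $\pi$ in that model. Its Bellman equation and \eqref{eq:flow} give
\[
\hat R-R_\pi=(1-\gamma)(\hat d_0-d_0)\hat V+\sum_{s,a}d_\pi(s,a)\big[\hat r-r+\gamma(\hat T-T)\hat V\big](s,a).
\]
The first term has expected absolute value at most $\sqrt{S/n}$. Given $N$, each bracket has expected absolute value at most $2H\sqrt{S/\max\{N,1\}}$. Since $\E[1/(N+1)]\le1/(n\varphi)$ and $\theta\le1/2$,
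\[
\E\big[\max\{N,1\}^{-1/2}\big]\le\min\big\{1,\sqrt{2/(n\varphi)}\big\}\le(2/(n\varphi))^{\theta}.
\]
By \eqref{eq:hit}, each pair $(s,a)$ contributes $O(\sqrt S\,n^{-\theta})$. Summing over pairs completes the proof.
\end{proof}

\subsection{Discounted Reward: Lower Bounds}

We first record the optimality conditions of \eqref{eq:M}.

\begin{lem}\label{lem:kkt}
Fix $\kappa>0$. Every minimizer $c$ in \eqref{eq:M} has positive coordinates. Writing $p_i(y)=p_i(c,y)$, there are a finite set $\mathcal Y\subset\X$ and a positive distribution $f$ on $\mathcal Y$ such that $\Phi_\kappa(c,y)=M_\kappa$ for all $y\in\mathcal Y$, and
\begin{equation}\label{eq:kkt}
\sum_{y\in\mathcal Y}f(y)\,p_i(y)\Big[\Big(\frac{p_i(y)}{\alpha_i}\Big)^\kappa-M_\kappa\Big]=0\qquad\text{for every }i .
\end{equation}
\end{lem}

\begin{proof}
The function $\Phi_\kappa$ is invariant under scaling of $c$, so we may drop the constraint $\sum_ic_i=1$. Its partial derivatives
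\[
\frac{\partial\Phi_\kappa}{\partial c_i}=\frac{(1+\kappa)x_i}{\langle c,x\rangle}\Big[\Big(\frac{p_i}{\alpha_i}\Big)^\kappa-\Phi_\kappa\Big]
\]
are jointly continuous, including at $c_i=0$. If $c_i=0$, this derivative is negative on the whole compact set $\X$, so a small increase in $c_i$ lowers the maximum. Hence $c$ is positive.

Let $\X^*$ be the compact set of maximizers at $c$. Suppose that $0$ is not in the convex hull of $\{\nabla_c\Phi_\kappa(c,x):x\in\X^*\}$. By separation, some direction has a uniformly negative derivative on a neighborhood of $\X^*$. Outside that neighborhood, $\Phi_\kappa$ is bounded away from $M_\kappa$. A small step in this direction would lower the maximum, a contradiction. So some finite convex combination of these gradients vanishes. Multiplying its $i$-th coordinate by $c_i$ gives \eqref{eq:kkt}.
\end{proof}

The hard instance is a ladder. Every component has the same geometric tail along it, while the mixture has a steeper one.

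\begin{lem}\label{lem:ladder}
Let $\kappa>\kappa^*(\lambda)$ and $q=1+1/\kappa$. There is $h>0$ such that, for every sufficiently large integer $L$, some instance in $\mathcal M(\X)$ with $K$ actions and $O(L)$ states has a set $U$ with the following properties. In this instance $\pi_i$ always plays action $i$, and the implied constants do not depend on $L$.
\begin{enumerate}
\item[(a)] Every $s\in U$ has $d_\pi(s)=\Omega(e^{-hL})$.
\item[(b)] Under $\pi_0$, $\Prob(s_t\in U\text{ for some }t\le\tau)=O(e^{-qhL})$.
\item[(c)] Under $\pi_0$, $\Prob(s_1\in U)=\Omega(e^{-qhL})$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Increments.} Take $c,\mathcal Y,f$ from Lemma~\ref{lem:kkt}, and put
\[
f_i(y)=\frac{f(y)p_i(y)}{\sum_{y'}f(y')p_i(y')},\qquad
g_i(y)=\frac{(p_i(y)/\alpha_i)^\kappa}{\gamma M_\kappa}.
\]
Let $\varrho=\varrho_\lambda(\kappa)>1$. Since $\kappa q=1+\kappa$, Lemma~\ref{lem:kkt} gives
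\begin{align}
\gamma\sum_yf_i(y)g_i(y)&=1&&\text{for every }i,\label{eq:bal}\\
\lambda\sum_i\alpha_ig_i(y)^q&=\frac{\lambda M_\kappa}{(\gamma M_\kappa)^q}=\varrho^{-1/\kappa}&&\text{for every }y.\label{eq:sup}
\end{align}
Choose $h>0$ with $e^{qh}\le\varrho^{1/\kappa}$. Let $D_{y,i}$ be an integer random variable supported on $\lfloor h^{-1}\log g_i(y)\rfloor$ and the next integer, with probabilities chosen so that $\E e^{hD_{y,i}}=g_i(y)$. Then $e^{hD_{y,i}}\le e^hg_i(y)$. Let $b$ be an integer bound on all $|D_{y,i}|$.

\emph{The MDP.} Let $J=\lceil qL\rceil$. The states are a start state $o$, an absorbing sink, and the pairs $(y,j)\in\mathcal Y\times\{0,\dots,J\}$. We call $j$ the level, and take $U=\mathcal Y\times\{L\}$. For a small $\varepsilon>0$, define
\[
\mu_i(y,j)=\varepsilon\,\frac{f(y)p_i(y)}{c_i}\,e^{-hj},\qquad
\iota_j=e^{-(q-1)hL}\,\one\{j=L\},
\]
\[
\delta_i(j)=1-\gamma\sum_yf_i(y)\,\E\big[e^{hD_{y,i}}\one\{0\le j-D_{y,i}\le J\}\big].
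\]
By \eqref{eq:bal}, $\delta_i(j)\in[0,1]$, and $\delta_i(j)=0$ when $b\le j\le J-b$. Action $i$ acts as follows.
\begin{itemize}
\item From $(y,j)$, go to the sink with probability $\iota_j/(1+\iota_j)$. Otherwise draw $D_{y,i}$ and, independently, $y'\sim f_i$. Go to $(y',j+D_{y,i})$ if this is a state, and to the sink if it is not.
\item From $o$, go to $(y,j)$ with probability $\mu_i(y,j)(\delta_i(j)+\iota_j)/(\gamma(1-\gamma))$. Go to the sink with the remaining probability.
\end{itemize}
We have $\sum_{y,j}\mu_i(y,j)\le\varepsilon/(c_i(1-e^{-h}))$. So these are valid probabilities for a small $\varepsilon$ that does not depend on $L$.

\emph{The components.} We claim that $d_{\pi_i}(o)=1-\gamma$ and $d_{\pi_i}(y,j)=(1+\iota_j)\mu_i(y,j)$. The first equality holds because $o$ is never re-entered. For the second, we check \eqref{eq:flow} at $(y',j')$. Since $\mu_i(y,j)$ is proportional to $f_i(y)e^{-hj}$, the discounted inflow from the ladder is
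\[
\gamma\sum_{y,j}\mu_i(y,j)\,\Prob(D_{y,i}=j'-j)\,f_i(y')=\mu_i(y',j')\,(1-\delta_i(j')).
\]
The discounted inflow from $o$ is $\mu_i(y',j')(\delta_i(j')+\iota_{j'})$. The two add up to the claimed value, and \eqref{eq:flow} has a unique solution. This proves the claim, and (a) follows.

The profile of $(y,j)$ is exactly $y$, because $p_i(y)/c_i=y_i/\langle c,y\rangle$ and $y_1=1$. The profile of $o$ is $(1,\dots,1)$. The sink has mass $\gamma-O(\varepsilon)$ under every component, uniformly in $L$, so its profile lies in $\X$ once $\varepsilon$ is small. The instance therefore belongs to $\mathcal M(\X)$.

\emph{The mixture.} Let $V(y,j)=e^{qhj}$, and let $V=0$ at the sink. By \eqref{eq:sup}, at every ladder state $s$,
\[
\lambda\,\E_{\pi_0}[V(s')\mid s]\le e^{qh}\varrho^{-1/\kappa}V(s)\le V(s).
\]
So $V(s_t)\one\{t\le\tau\}$, $t\ge1$, is a nonnegative supermartingale. A trajectory that enters the ladder below level $b$ therefore reaches $U$ by time $\tau$ with probability at most $e^{qh(b-L)}$. There are only two other ways to enter. Entry above level $J-b$ through the terms $\delta_i$ has probability $O(e^{-hJ})=O(e^{-qhL})$. Entry at level $L$ through the term $\iota_L$ has probability $\Theta(\iota_Le^{-hL})=\Theta(e^{-qhL})$. This proves (b) and (c).
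\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:mom}]
Let $\kappa'>\kappa^*(\gamma)$. Apply Lemma~\ref{lem:ladder} with $\lambda=\gamma$ and some $\kappa\in(\kappa^*(\gamma),\kappa')$. Since $s_\tau\sim d_{\pi_0}$, property (b) gives $d_{\pi_0}(U)=O(e^{-qhL})$. By (a), $w_{\pi/\pi_0}=\Omega(e^{hL/\kappa})$ on $U$. Action $1$ has probability $\alpha_1$ and satisfies $\beta\ge1$. So (c) gives
\[
\E[W_1^{1+\kappa'}]=\Omega\big(e^{-qhL}e^{(1+\kappa')hL/\kappa}\big)=\Omega\big(e^{(\kappa'/\kappa-1)hL}\big),
\]
which is unbounded in $L$. Finally, $\E_{d_{\pi_0}}[W^{1+\kappa'}]\ge(1-\gamma)\gamma\,\E[W_1^{1+\kappa'}]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(i)]
The class contains the MDP that pays one Bernoulli reward at its start state and then moves to a sink with zero reward, whatever the action. Estimating a Bernoulli mean has minimax error $\Omega(n^{-1/2})$. This settles the case $\theta^*=1/2$.

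Otherwise, choose $\kappa>\kappa^*(\lambda)$ with $1/q=\kappa/(1+\kappa)\le\theta$. In Lemma~\ref{lem:ladder}, take $L=(\log n)/(qh)+O(1)$ large enough that the probability in (b) is at most $1/(2n)$. By (a) and Lemma~\ref{lem:hide}, the error is $\Omega(e^{-hL})=\Omega(n^{-1/q})$.
\end{proof}

\subsection{Further Results}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
Let $\X=\{1\}\times[a,ae^\Delta]$. As $x$ ranges over $\X$, the log-odds of $p_2(c,x)$ range over an interval of length $\Delta$, whose position is set freely by $c$. So $M_\kappa$ does not depend on $a$. Every $\Delta$-close instance has its profiles in such a set with $B\le e^\Delta$, and the upper bounds did not use the neighborhood condition on $\X$. For the lower bounds, take $a=e^{-\Delta/2}$. Theorems~\ref{thm:mom} and~\ref{thm:minimax} therefore apply to the $\Delta$-close class.

Put $v=\alpha(1-\alpha)$. Then $\Phi_1=1+(p_2-\alpha)^2/v$. The best range for $p_2$ is thus a symmetric interval $[\alpha-\delta,\alpha+\delta]$, where $\delta<\min\{\alpha,1-\alpha\}\le\sqrt v$, and $M_1=1+\delta^2/v$. The condition on its length in log-odds is
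\[
e^\Delta=\frac{(\alpha+\delta)(1-\alpha+\delta)}{(\alpha-\delta)(1-\alpha-\delta)}=\frac{v+\delta^2+\delta}{v+\delta^2-\delta},
\qquad\text{that is,}\qquad
\tanh\frac\Delta2=\frac\delta{v+\delta^2}.
\]
The last expression is strictly increasing in $\delta$ on $[0,\sqrt v]$. For $\Gamma\in[1/2,1)$, the equation $\Gamma M_1=1$ corresponds to $\delta=\sqrt{v(1-\Gamma)/\Gamma}\le\sqrt v$, where that expression equals $\sqrt{\Gamma(1-\Gamma)/v}$. Hence $\Gamma M_1-1$ has the same sign as $\psi-\Gamma(1-\Gamma)$.

For (i), take $\Gamma=\gamma$, so that $\Gamma M_1=\varrho_\gamma(1)$. Boundedness follows from \eqref{eq:sigma} and Theorem~\ref{thm:mom}. For unboundedness, let all rewards be independent fair bits. Then $\sigma^2\ge(1-\gamma)^2\gamma^2\E[W_1^2]/4$, and Theorem~\ref{thm:mom} applies again.

For (ii), take $\Gamma=\gamma^2$, so that $\Gamma M_1=\varrho_1(1)$. If this is below one, use \eqref{eq:norm} with $\kappa=1$. If it is above one, then $\kappa^*(1)<1$ and $\theta^*<1/2$, so Theorem~\ref{thm:minimax}(i) applies.

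For (iii), we have $\delta=(v+\delta^2)\tanh(\Delta/2)\le v\Delta$. So $M_1\le1+v\Delta^2$ and $1-\gamma M_1\ge(1-\gamma)/2$. Now use \eqref{eq:sigma} and Theorem~\ref{thm:mom}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:long}]
No $c$ makes $p(c,x)=(\alpha_i)$ on a whole neighborhood of $(1,\dots,1)$, so $I>0$ by compactness. As $\kappa\to0$, the R\'enyi divergence converges to the Kullback--Leibler divergence uniformly on the simplex. Hence $\kappa^{-1}\log M_\kappa\to I$. For fixed $t>0$ and $\kappa=t/H$, this gives
\[
\kappa^{-1}\log\varrho_\lambda(\kappa)=\kappa^{-1}\log\gamma+\log(\gamma/\lambda)+\kappa^{-1}\log M_\kappa\ \longrightarrow\ I-1/t,
\]
uniformly in $\lambda\in[\gamma,1]$. Therefore $H\kappa^*(\lambda)\to1/I$, and so $H\theta^*\to1/I$.

For the equal mixture, the divergence increases with the absolute log-odds of $p_2$. The best interval is centered at zero, and its endpoints are $p_2=e^{\pm\Delta/4}/(2\cosh(\Delta/4))$. Substituting these gives the formula for $I$.
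\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
\emph{Upper bound.} In \eqref{eq:est}, replace $\bar\pi_c$ by $\pi$ if $\alpha\le1/2$, and by $\pi_+$ otherwise. The first choice is step-wise IS. Every factor of $\Lambda_t$ has conditional mean one and is at most $1/\bar\alpha$, so $\E[\Lambda_t^{1+\kappa}]\le\bar\alpha^{-\kappa t}$. Whenever $\Lambda_t>0$, the state ratio in \eqref{eq:est} is $1$ for the first choice and at most $C$ for the second. The argument for \eqref{eq:norm} then gives error $O(n^{-\kappa/(1+\kappa)})$ whenever $\kappa\le1$ and $\gamma^{1+\kappa}<(\lambda\bar\alpha)^\kappa$. This covers every exponent below $\theta^\circ$.

\emph{Lower bound.} The Bernoulli example, with $\pi_+=\pi$, gives $\Omega(n^{-1/2})$. For the other term, let $L\ge2$, $\zeta=1-C^{-1/2}$ and $\varepsilon=\zeta/(eL^2)$. The states are $u_1,\dots,u_L$, $v_0,\dots,v_L$ and an absorbing sink. The start state is $v_0$. Every transition not listed below leads to the sink.
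\begin{itemize}
\item Action $1$ moves $v_0$ to $u_1$ with probability $\varepsilon$, and moves $u_j$ to $u_{j+1}$ for $j<L$.
\item For $j<L$, action $2$ moves $v_j$ to $u_{j+1}$ with probability $1/L$, and to $v_{j+1}$ otherwise.
\end{itemize}
The target always plays $1$. The policy $\pi_+$ plays $1$ with probability $C^{-1/2}$ at $v_0$, with probability $1/L$ at each $u_j$, never at $v_j$ for $j\ge1$, and always at the sink.

We check coverage on the pairs that the target visits. At $(v_0,1)$ the ratio is $\sqrt C$. The pair $(u_j,1)$ can occur only at time $j$. It has probability $\varepsilon$ under $\pi$, and at least $\zeta(1-1/L)^{j-1}/L^2\ge\varepsilon$ under $\pi_+$. The sink has mass at most $\gamma$ under $\pi$, and at least $\gamma C^{-1/2}(1-\varepsilon)\ge\gamma/C$ under $\pi_+$.

At each of the times $1,\dots,L-1$, the mixture avoids the sink with conditional probability at most $\bar\alpha+1/L$. So a trajectory collects a reward at $u_L$ with probability at most
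\[
\lambda^L(\bar\alpha+1/L)^{L-1}\le2e^2(\lambda\bar\alpha)^L .
\]
Choose $L=\log n/\log(1/(\lambda\bar\alpha))+O(1)$ so that this is at most $1/(2n)$. Lemma~\ref{lem:hide} with $U=\{u_L\}$ gives error at least
\[
\tfrac14(1-\gamma)\gamma^L\varepsilon=\Omega\big(n^{-\log\gamma/\log(\lambda\bar\alpha)}/\log^2n\big).\qedhere
\]
\end{proof}

\end{document}
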